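\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf One Demand Shifter Makes Exploration Dimension-Free in Nonparametric Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual dynamic pricing in which demand, including its price sensitivity, depends on the features through a general function class. Regret in such models typically grows like the square root of the horizon times the complexity of the class. We show that horizon and complexity separate as soon as one feature per product, a \emph{shifter}, is random, moves the optimal price, and acts on demand in a simple way. All other features may be chosen by an adaptive adversary. If the effect of the shifter has one unknown coefficient, the regret is $O(\sqrt T)$ plus a regression term, and the size of the price experiments does not depend on the complexity of the demand model. In general the regret is governed by two critical inequalities, and the one for exploration involves only the effect of the shifter. We prove matching lower bounds, with no logarithmic gaps, for three families of models. For demand that is linear in $d$ features and $\beta$-smooth in $k$ prices, the minimax regret at long horizons is dimension-free if and only if $\beta>1+\sqrt{1+k/2}$.
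\end{abstract}

\section{Introduction}

A seller who personalizes prices must learn the price sensitivity of every kind of customer. Price experiments lose revenue, so one expects their cost to grow with the richness of the demand model. With $d$ features, the worst-case regret over $T$ periods is indeed of order $\sqrt{dT}$ \citep{zhao24}. \citet{chai24} found an exception. If demand is linear in both features and price, and the features are i.i.d.\ and anti-concentrated in all directions, then localized exploration has regret $O(\sqrt T\log T)$ once $T\gtrsim d^4\log^2T$. The reason is that the design matrix at the optimal prices has a single null direction. They asked whether their approach extends to nonlinear and nonparametric demand, and whether their critical inequality extends to other decision problems.

We show that dimension-free exploration needs neither a parametric model nor diversity in all features. Consider the demand $a(w)-b(w)p+\theta z$, where $a$ and $b$ are unknown functions of the features $w$, and $z$ is one further feature. A good policy posts $p=c_0(w)+c_1(w)z$ with $c_1(w)\ne0$. Its ordinary sales data reveal the total slope $\theta-b(w)c_1(w)$ of demand in $z$. Hence the single number $\theta$ determines the whole function $b$. Experiments are needed only for $\theta$, and every customer contributes to the same experiment. We turn this observation into a general theory.

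\paragraph{Our contributions}
\begin{enumerate}
\item We give an anytime algorithm that fits demand separately for each candidate effect of the shifter, and uses the price perturbations to choose among the candidates. When the effect has one unknown coefficient, the regret is
\[
O\Big(\sqrt T+\sum_{t\le T}\tau_t^{2-2/\beta}\Big).
\]
Here $\tau_t$ is the usual regression rate of the demand class and $\beta$ is its smoothness in price (Theorem~\ref{thm:one}). This covers additive, logit and valuation models with nonparametric heterogeneity and adversarial $w_t$.
\item For several products and general shifter effects, $\sqrt T$ is replaced by $\sum_t\eta_t^2$, where $t\eta_t^4$ is the metric entropy of the shifter's effect alone (Theorem~\ref{thm:main}).
\item We determine the minimax regret up to constants in three families (Theorem~\ref{thm:lower}). For demand that is linear in price, with coefficients in a class of entropy $\tau^{-\gamma}$, it is $\sqrt T+T^{\gamma/(2+\gamma)}$. This is $\sqrt T$ for all $\gamma\le2$, whereas without a shifter the regret is at least $T^{(2+\gamma)/(4+\gamma)}$. For demand that is linear in $d$ features and smooth in $k$ prices, it is
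\[
T^{\frac{2\beta+k}{4\beta+k}}+d^{\frac{2\beta-2}{2\beta+k}}\,T^{\frac{k+2}{2\beta+k}}\qquad\text{for all }T\ge d.
\]
\end{enumerate}

\paragraph{Related works}
Feature-dependent price sensitivity has been studied in parametric models by \citet{ban21}, \citet{wang21}, \citet{xu23} and \citet{zhao24}. Their bounds multiply $\sqrt T$ by a power of the dimension or the sparsity. The same product structure appears in nonparametric pricing \citep{chen21} and in reductions from contextual bandits to regression \citep{foster20}.

Besides \citet{chai24}, two works are closest to ours. \citet{bu22} obtain the rate $\sqrt T+T^{d/(d+2s)}$, up to logarithms, for demand $bp+g(x)$ with $g$ being $s$-H\"older. There all customers share one slope $b$. We obtain this rate when the slope is itself an unknown H\"older function. \citet{chai26} study valuations with a common unknown noise law and i.i.d.\ diverse features. They learn the noise law from exploitation data at cost $T^{3/(2\beta+1)}$, and the utility function from a separate experiment at cost $\sqrt{dT}$ in the linear case. Without diversity, \citet{fan26} obtain $T^{(2\beta-1)/(4\beta-3)}+\sqrt{dT}$, up to logarithms. We allow the noise law to vary with the features, and remove the utility function from the exploration cost as well.

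Several ingredients are borrowed. That random features can replace exploration is the theme of \citet{kannan18} and \citet{bastani21}. Identification through one specially entering covariate is familiar in econometrics \citep{lewbel00,berry24}. Random price shocks are used to isolate a low-dimensional coefficient by \citet{nambiar19}. We also use exponential weights \citep{cesa06}, one-point gradient estimates \citep{flaxman05}, and a polynomial inequality of the kind used by \citet{audibert07}. Our lower bounds combine the uninformative prices of \citet{broder12} and \citet{keskin14}, the null direction of \citet{chai24}, and the packing argument of \citet{yang99}.

\paragraph{Paper organization}
Sections~\ref{sec:setup} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} discusses their limits. Proofs are in the appendices.

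\paragraph{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm. One constant $L\ge1$ bounds all regularity parameters. Unless stated otherwise, $c,C>0$ and the constants in $\lesssim$ and $\asymp$ depend only on $(k,\beta,L)$. The $C^\beta$ norm bounds all derivatives of order at most $m=\lceil\beta\rceil-1$, and the $(\beta-m)$-H\"older constants of those of order $m$. The entropy $H_{\cF}(\tau)$ is the logarithm of the least number of sets of sup-norm diameter at most $\tau$ that cover $\cF$. All functions are assumed measurable and all entropies finite.

\section{Problem set-up}\label{sec:setup}

\paragraph{Contextual demand model:}
There are $k$ products, with prices in $\cP=[\ell,u]^k$, where $1/L\le\ell<u\le L$. A context is a pair $x=(w,z)$. The component $w$ lies in an arbitrary space $\cW$, and $z\in[0,1]^k$ is the shifter. Demand is
\[
D_t=f^\star(x_t,p_t)+\varepsilon_t\in\R^k,\qquad f^\star\in\cF,
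\]
where the class $\cF$ is known. Given the past and $(x_t,p_t)$, the noise is $L$-sub-Gaussian: $\E e^{\langle a,\varepsilon_t\rangle}\le e^{L^2|a|^2/2}$ for all $a$. Binary purchases are a special case.

\paragraph{Optimal pricing policy:}
For $f\in\cF$, let $r_f(x,p)=p^\top f(x,p)$ be the revenue and $p_f(x)$ its maximizer. We write $r^\star$ and $p^\star$ when $f=f^\star$. A contextual bandit with actions in $\cP$ and mean reward $r$ is the case $f=(r/p_1,0,\dots,0)$, so the results are not specific to pricing.

\paragraph{Online learning process:}
In period $t$, the environment chooses $w_t$ and a density $\rho_t$ on $[0,1]^k$. Both may depend on the entire past. Then $z_t$ is drawn from $\rho_t$. The seller sees $x_t$ but not $\rho_t$, posts $p_t$, and observes $D_t$. We write $\E_t$ for expectation given the past and $(w_t,\rho_t)$. The regret is
\[
\Reg(T)=\E\sum_{t=1}^T\big\{r^\star(x_t,p^\star(x_t))-r^\star(x_t,p_t)\big\}.
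\]

\paragraph{Shift rules:}
A \emph{shift rule} is a pair $(A,g)$ of functions with values in $\R^{k\times k}$. We say that $f$ \emph{obeys} the rule if
\begin{equation}\label{eq:rule}
\nabla_zf(x,p)+\nabla_pf(x,p)\,A(w)=g\big(x,p,f(x,p)\big)\qquad\text{for all }x,p.
\end{equation}
For instance, $F(w,p)+\theta z$ obeys $(0,\theta)$ whatever $F$ is, and $S(w,p-\theta z)$ obeys $(\theta,0)$ whatever $S$ is. The seller knows a family $\cG$ of rules such that each $f\in\cF$ obeys one of them. The distance between two rules is $\sup|A-A'|+\sup|g-g'|$. Such a family always exists, since $f$ obeys $(0,\nabla_zf)$. What matters is that $\cG$ can be far smaller than $\cF$.

\section{A profiled localized exploration algorithm}\label{sec:alg}

The algorithm runs in epochs of lengths $n=1,2,4,\dots$. Each epoch has two accuracy parameters $\eta=\eta_n$ and $\tau=\tau_n$ in $(0,1]$. Cover $\cG$ by $e^{H_{\cG}(\eta)}$ sets of diameter at most $\eta$. The \emph{cell} $\cF_i$ consists of the functions in $\cF$ that obey a rule in the $i$-th set, and empty cells are discarded. Choose a sup-norm $\tau$-net $\cN_i\subset\cF_i$ of each cell, with $\log|\cN_i|\le H_{\cF}(\tau)$.

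\paragraph{Step 1: Localized exploration.}
We keep weights $\nu_t$ on the cells and weights $Q_{t,i}$ on each net. Let $\bar Q_t=\sum_i\nu_t(i)Q_{t,i}$. We post the average optimal price with a small perturbation:
\begin{equation}\label{eq:price}
\pi_t(x)=\sum_f\bar Q_t(f)\,p_f(x),\qquad p_t=\pi_t(x_t)+s\xi_t,\qquad s=\frac{\eta}{2L},
\end{equation}
where $\xi_t$ is an independent uniform draw from $\{\pm1\}^k$.

\paragraph{Step 2: Regression within each cell.}
Every cell fits the observed demand. For a sufficiently small constant $\kappa=\kappa(k,\beta,L)$,
\begin{equation}\label{eq:inner}
Q_{t+1,i}(f)\propto Q_{t,i}(f)\exp\big\{-\kappa|D_t-f(x_t,p_t)|^2\big\}.
\end{equation}

\paragraph{Step 3: Comparison of cells.}
Different cells may fit the demand almost equally well and still disagree about its slope. Write $Jf=(f,\nabla_pf)$ and $Y_t=(D_t,\,D_t\xi_t^\top/s)$. Then $Y_t$ estimates $Jf^\star(x_t,\pi_t(x_t))$ with bias $O(\eta)$ and noise of size $O(1/\eta)$. We set
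\begin{equation}\label{eq:outer}
\nu_{t+1}(i)\propto\nu_t(i)\exp\Big\{-\kappa\eta^2\sum_fQ_{t,i}(f)\,\big|Y_t-Jf(x_t,\pi_t(x_t))\big|^2\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Profiled localized exploration}\label{alg}
\begin{algorithmic}
\For{epoch lengths $n=1,2,4,\dots$}
\State Form the cells and nets at accuracies $\eta_n$ and $\tau_n$.
\State Initialize each $Q_{\cdot,i}$ as uniform, and $\nu$ as a prior $\nu^{\rm init}$ (uniform by default).
\For{each of the next $n$ periods}
\State Observe $x_t$, post the price \eqref{eq:price}, and observe $D_t$.
\State Update the weights by \eqref{eq:inner} and \eqref{eq:outer}.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The two updates have different learning rates. The large class $\cF$ is learned at a constant rate, and only the small class $\cG$ is learned at the slow rate $\eta^2$. Step 2 may be replaced by any online regression method that outputs members of the cell and satisfies \eqref{eq:regression} below.

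\section{Theoretical guarantees}\label{sec:theory}

Section~\ref{sec:one} treats shifters with one unknown coefficient, and Section~\ref{sec:general} treats general rules. Section~\ref{sec:lower} shows that the resulting rates are optimal in three families of models.

\subsection{Dimension-free exploration with one unknown coefficient}\label{sec:one}

\subsubsection{Assumptions}

\begin{assumption}[Random shifter]\label{as:density}
For every $t$, we have $\rho_t\le L$, and $q_t/L\le\rho_t\le q_t$ for some quasi-concave function $q_t$ on $[0,1]^k$.
\end{assumption}

This covers densities that are bounded above and below. It also covers bounded unimodal densities, however fast they vanish and however their support moves with $w_t$. Nothing is assumed about $w_t$.

\begin{assumption}[Regularity of demand]\label{as:demand}
Let $\beta\in[2,\infty]$. For every $f\in\cF$ and $x=(w,z)$:
\begin{enumerate}
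\item $f(w,\cdot,\cdot)$ is continuously differentiable, and $\|f(x,\cdot)\|_{C^\beta}\le L$. For $\beta=\infty$, the latter means that $f(x,\cdot)$ is a polynomial of degree at most $L$ that is bounded by $L$ on $\cP$.
\item $p_f(x)$ is at distance at least $1/L$ from the boundary of $\cP$, and
\begin{equation}\label{eq:unimodal}
\langle\nabla_pr_f(x,p),\,p_f(x)-p\rangle\ge|p_f(x)-p|^2/L\qquad\text{for all }p\in\cP.
\end{equation}
\end{enumerate}
\end{assumption}

Condition \eqref{eq:unimodal} is a unimodality condition, and is weaker than strong concavity of the revenue. Fix a rule $(A^\star,g^\star)\in\cG$ that $f^\star$ obeys.

\begin{assumption}[Prices respond to the shifter]\label{as:shift}
Every rule in $\cG$ has $|A|\le L$, and $g$ is $L$-Lipschitz in its last argument. For every $w$ and every convex combination $\pi$ of the maps $p_f(w,\cdot)$, $f\in\cF$,
\begin{equation}\label{eq:respond}
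|z-z'|/L\le\big|\pi(z)-\pi(z')-A^\star(w)(z-z')\big|\le L|z-z'|\qquad\text{for all }z,z'.
\end{equation}
\end{assumption}

When $A^\star=0$, it suffices that every $p_f(w,\cdot)$ be $L$-Lipschitz and $(1/L)$-strongly monotone. For one product, this says that the optimal price increases in $z$ with slope in $[1/L,L]$.

\subsubsection{Main result}

A \emph{one-coefficient model} has $k=1$ and $\cG=\{(\theta a_0,\theta g_0):\theta\in I\}$ for an interval $I\subset[-L,L]$. Here the number $a_0$ and the function $g_0$ are known and bounded by $L$, and $g_0$ is $L$-Lipschitz in its last argument. Each $f\in\cF$ then has a coefficient $\theta_f$ with
\begin{equation}\label{eq:onecoef}
\partial_zf=\theta_f\psi_f,\qquad\psi_f:=g_0(x,p,f)-a_0\partial_pf,
\end{equation}
and we require $\psi_f\ge1/L$.

For these models we take $\eta_n=n^{-1/4}$ and the cells $\cF_i=\{f:i\eta_n\le\theta_f<(i+1)\eta_n\}$. Let $\hat\theta$ be the average of $\sum_f\bar Q_t(f)\theta_f$ over the previous epoch, with $\hat\theta=0$ at first. We use the prior $\nu^{\rm init}(i)\propto(1+|i-\hat\theta/\eta_n|)^{-2}$. Finally, $(\tau_n)$ is any nonincreasing sequence in $(0,1]$ with
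\begin{equation}\label{eq:CI1}
n\tau_n^2\ge H_{\cF}(\tau_n)\qquad\text{whenever }\tau_n<1.
\end{equation}

\begin{theorem}[Dimension-free exploration]\label{thm:one}
In a one-coefficient model satisfying Assumptions~\ref{as:density}--\ref{as:shift}, Algorithm~\ref{alg} with these choices satisfies, for all $T\ge1$,
\[
\Reg(T)\le C\Big\{\sqrt T+\sum_{t=1}^T\tau_t^{2-2/\beta}\Big\}.
\]
\end{theorem}

Inequality \eqref{eq:CI1} is the classical rate equation of nonparametric regression. When demand is linear in price, we have $\beta=\infty$, and the second term is the cumulative squared error of supervised learning. For a finite class the bound is then $O(\sqrt T+\log|\cF|\log T)$. For $\beta<\infty$, the power $2-2/\beta$ is the usual loss from estimating a derivative.

\subsubsection{Comments on the assumptions}

In the following examples $k=1$, $\theta\in[1/L,L]$, and $\cF$ is any class of the stated form that satisfies Assumption~\ref{as:demand}. The claims about Assumption~\ref{as:shift} hold after enlarging $L$, and are proved in Appendix~\ref{app:examples}.

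\begin{example}[Additive shifter]\label{ex:add}
Let $f=F(w,p)+\theta z$, so that $a_0=0$ and $g_0=1$. Assumption~\ref{as:shift} holds automatically.
\end{example}

\begin{example}[Logit demand]\label{ex:logit}
Let $f=1/(1+e^{-F(w,p)-\theta z})\in[1/L,1-1/L]$. Here $a_0=0$ and $g_0=\max\{f(1-f),0\}$. Assumption~\ref{as:shift} again holds automatically.
\end{example}

\begin{example}[Heterogeneous valuations]\label{ex:val}
A customer buys if $\theta z+V\ge p$, where the law of $V$ is unknown and depends on $w$. Then $f=S(w,p-\theta z)$, $a_0=1$ and $g_0=0$. Assume $-\partial_pf\ge1/L$. Assumption~\ref{as:shift} holds if $\theta$ is known to within a small constant. For a known horizon, a burn-in of $C(1+H_{\cF}(c))\log T$ periods supplies this knowledge.
\end{example}

As a special case of Example~\ref{ex:val}, take $f=S(p-w^\top\alpha-\theta z)$ with $w\in\R^d$, $|w^\top\alpha|\le L$, and $S$ in a $C^\beta$ ball, $\beta<\infty$. Then $H_{\cF}(\tau)\lesssim\tau^{-1/\beta}+d\log(2/\tau)$, so for $T\ge2$,
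\[
\Reg(T)\lesssim\sqrt T+T^{3/(2\beta+1)}+(d\log T)^{1-1/\beta}\,T^{1/\beta}.
\]
The first two terms give the horizon exponent of \citet{chai26}. For $\beta>2$ the dimension appears only in a term of lower order than $\sqrt T$, in place of their $\sqrt{dT}$.

\subsection{Regret upper bound for general shift rules}\label{sec:general}

\subsubsection{Critical inequalities}

For a general family $\cG$ we keep \eqref{eq:CI1}. The perturbation levels $(\eta_n)$ are any nonincreasing sequence in $(0,1]$ with
\begin{equation}\label{eq:CI2}
n\eta_n^4\ge H_{\cG}(\eta_n)\qquad\text{whenever }\eta_n<1.
\end{equation}
Perturbations of size $\eta$ cost $\eta^2$ per period, and they estimate a slope with squared error $H/(n\eta^2)$ over a class of entropy $H$. Inequality \eqref{eq:CI2} balances the two. The content of the next theorem is that $H$ may be taken to be the entropy of $\cG$, rather than that of $\cF$.

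\subsubsection{Main theorem}

\begin{theorem}[General upper bound]\label{thm:main}
Let $k\ge1$ and let Assumptions~\ref{as:density}--\ref{as:shift} hold. With uniform priors and parameters satisfying \eqref{eq:CI1} and \eqref{eq:CI2}, Algorithm~\ref{alg} satisfies, for all $T\ge1$,
\[
\Reg(T)\le C\sum_{t=1}^T\big\{\eta_t^2+\tau_t^{2-2/\beta}\big\}.
\]
If $k=1$, demand is linear in price, and every rule has $A=0$, then Assumption~\ref{as:density} may be replaced by the condition that $z_t$ has conditional variance at least $1/L$. In particular, the shifter may be binary.
\end{theorem}

\paragraph{Comparison to \citet{chai24}.}
Their model is $f=x^\top\alpha+p\,x^\top\alpha'$ with $x\in\R^d$. If $z$ is one coordinate of $x$, the rules $(0,\alpha_z+\alpha'_zp)$ have two parameters. Theorem~\ref{thm:main} gives
\[
\Reg(T)\lesssim\sqrt{T\log T}+d\log^2T\qquad(T\ge2),
\]
even if the other $d-1$ coordinates are adversarial. The two sets of assumptions are not nested. They need diversity in all directions, while we need one known feature that moves the optimal price by a constant amount.

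\subsection{Minimax lower bounds}\label{sec:lower}

Let $\Reg^*(T)$ be the infimum over policies of the largest regret over $f^\star\in\cF$ and over environments that satisfy Assumption~\ref{as:density}. Take $\cP=[1,3]^k$ and $L$ sufficiently large.

A class $\cH$ of real functions on $\cW$ is \emph{regular with exponent} $\gamma>0$ if it is convex, symmetric and bounded by $1/20$, and there is a law $\mu_w$ on $\cW$ with the following property. For all small $\tau$, we have $H_{\cH}(\tau)\le C\tau^{-\gamma}$, and $\cH$ contains $\exp(c\tau^{-\gamma})$ functions that are $\tau$-separated in $L^2(\mu_w)$. Here $c$ and $C$ may depend on $\cH$. Small $s$-H\"older balls on $[0,1]^d$ are regular with $\gamma=d/s$.

\begin{theorem}[Minimax rates]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Linear in price.} Let $k=1$, let $\cH$ be regular with exponent $\gamma$, and let
\[
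\cF=\big\{4+a(w)+(1+\theta(w))z-(1+b(w))p:\ a,b\in\cH,\ \theta\in\Theta\big\}.
\]
Here $\Theta\subset\cH$ is either regular with exponent $\gamma'$, or is the set of constants in $[-1/20,1/20]$, in which case $\gamma'=0$. Then
\[
\Reg^*(T)\asymp T^{\frac{2+\gamma'}{4+\gamma'}}+T^{\frac{\gamma}{2+\gamma}}.
\]
\item[(b)] \emph{Linear in features.} Let $\beta<\infty$ and $\cW\subset\R^d$. Let $\cF$ consist of all $f=B(p)w+\Gamma(p)z$ that satisfy Assumption~\ref{as:demand} and for which every $p_f(w,\cdot)$ is $L$-Lipschitz and $(1/L)$-strongly monotone. For all $T\ge d$,
\[
\Reg^*(T)\lesssim T^{\frac{2\beta+k}{4\beta+k}}+d^{\frac{2\beta-2}{2\beta+k}}\,T^{\frac{k+2}{2\beta+k}},
\]
and the reverse inequality holds when $\cW$ is the standard basis of $\R^d$.
\item[(c)] \emph{Nonparametric in both.} Let $k=1$, $\beta<\infty$ and $\cW=[0,1]^d$. Let $\cF$ consist of all $f=F(w,p)+\theta z$ that satisfy Assumption~\ref{as:demand}, with $\|F\|_{C^\beta(\cW\times\cP)}\le L$ and $\theta\in[1/2,2]$. Then
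\[
\Reg^*(T)\asymp\sqrt T+T^{\frac{d+3}{2\beta+d+1}}.
\]
\end{enumerate}
In (a) and (c), $T$ is sufficiently large and the constants may depend on the classes. In (b) they depend only on $(k,\beta,L)$. Algorithm~\ref{alg} attains all three rates. The lower bounds hold with i.i.d.\ contexts of known law and Gaussian noise.
\end{theorem}

In each case, the proof of the second term places no restriction on the prices at which demand is observed. That term would remain if experiments were free, so the first term is the cost of exploration.

Part (a) also shows that the conditions on the shifter cannot simply be dropped. If its effect is as complex as the rest of the model ($\Theta=\cH$), the regret is of order $T^{(2+\gamma)/(4+\gamma)}$. The proof gives the same lower bound if $z_t\equiv0$, even when $\theta$ is known.

In part (b), the first exponent of $T$ exceeds the second exactly when $2\beta^2-4\beta-k>0$. The minimax regret at long horizons is therefore dimension-free if and only if $\beta>1+\sqrt{1+k/2}$.

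\section{Conclusion}\label{sec:con}

Given a shifter, the cost of exploration in contextual pricing is set by the complexity of the shifter's effect. The rest of the demand model is learned from ordinary sales at regression rates. This holds for general function classes, several products, and adversarial remaining features.

Our guarantees are statistical. One-coefficient models need only $O(T^{1/4})$ regressions in parallel, but the nets are exponentially large in general. The lower bounds cover three families, and we do not claim that Theorem~\ref{thm:main} is tight for every class. It would also be useful to discover a shifter from the data, and to allow multimodal revenue.

\appendix

\section{Proof of the upper bounds}

\subsection{Overview}

By Assumption~\ref{as:demand}, $Jf$ and $\nabla_pr_f$ are bounded by $C$ and $C$-Lipschitz in $p$, and $\nabla_pr_f(x,p_f(x))=0$. Combining this with \eqref{eq:unimodal}, integrated along a segment for the second relation, gives
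\begin{equation}\label{eq:quad}
|\nabla_pr_f(x,p)|\asymp|p-p_f(x)|,\qquad r_f(x,p_f(x))-r_f(x,p)\asymp|p-p_f(x)|^2.
\end{equation}

\subsubsection{Analysis of each step}

The first lemma shows that the average optimal price is good whenever the models predict demand and its slope well \emph{at that price}.

\begin{lemma}[Pricing accuracy]\label{lem:price}
Let $Q$ be a finitely supported law on $\cF$, fix $x$, and let $p=\sum_fQ(f)p_f(x)$. Then
\[
|p-p^\star(x)|^2\le C\sum_fQ(f)\,|Jf(x,p)-Jf^\star(x,p)|^2.
\]
\end{lemma}

For the next two lemmas, fix $w$ and a density $\rho$ as in Assumption~\ref{as:density}. Fix also a map $\pi:[0,1]^k\to\cP$ that satisfies \eqref{eq:respond} and stays at distance at least $1/(2L)$ from the boundary of $\cP$. Write
\[
\|\varphi\|_\pi^2=\int|\varphi(w,z,\pi(z))|^2\rho(z)\,dz.
\]
The central fact is that, within the correct cell, fitting the demand along $\pi$ is enough to fit its slope.

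\begin{lemma}[From levels to slopes]\label{lem:key}
Let $f\in\cF$ obey a rule in $\cG$ within distance $\eta$ of $(A^\star,g^\star)$, and let $\delta=f-f^\star$. Then
\[
\|J\delta\|_\pi^2\le C\big\{\eta^2+\|\delta\|_\pi^{2-2/\beta}\big\}.
\]
\end{lemma}

\begin{lemma}[Identification of the coefficient]\label{lem:theta}
In a one-coefficient model, let $\theta^\star=\theta_{f^\star}$. Every $f\in\cF$ satisfies $|\theta_f-\theta^\star|\le C\|Jf-Jf^\star\|_\pi$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Consider an epoch of length $n$, and let $i^\star$ index a cell whose set of rules contains $(A^\star,g^\star)$. Sums over $t$ run over the epoch. Since the regret of each period is nonnegative, we may assume that the last epoch is completed. Define
\[
e_t(f)=\E_t\big|(Jf-Jf^\star)(x_t,\pi_t(x_t))\big|^2,\qquad B_n=\E\sum_t\sum_f\bar Q_t(f)\,e_t(f).
\]
By \eqref{eq:quad} and Lemma~\ref{lem:price}, the regret of the epoch is at most $C(B_n+n\eta^2)$. We claim that
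\begin{equation}\label{eq:epoch}
B_n\le C\Big\{n\eta^2+n\tau^{2-2/\beta}+\eta^{-2}\,\E\log\frac1{\nu^{\rm init}(i^\star)}\Big\}.
\end{equation}
This is trivial if $\tau=1$, so assume $\tau<1$.

\paragraph{Step 1: The correct cell fits the demand.}
Let $u_t(f)=\E_t|(f-f^\star)(x_t,p_t)|^2$. Apply Lemma~\ref{lem:weights} of Appendix~\ref{app:tech} to the update \eqref{eq:inner}. The experts are the elements of $\cN_{i^\star}$, the covariate is $(x_t,p_t)$, and $\sigma^2=1/(4\kappa)$. One expert is within $\tau$ of $f^\star$. By \eqref{eq:CI1},
\begin{equation}\label{eq:regression}
\E\sum_t\sum_fQ_{t,i^\star}(f)\,u_t(f)\le C\{n\tau^2+H_{\cF}(\tau)\}\le Cn\tau^2.
\end{equation}

\paragraph{Step 2: The correct cell fits the slope.}
The map $\pi_t(w_t,\cdot)$ is determined before $z_t$ is drawn, and it is a convex combination of optimal price maps. Hence Lemma~\ref{lem:key} applies to $\pi_t(w_t,\cdot)+s\xi$ for each $\xi\in\{\pm1\}^k$. Removing the perturbation changes $Jf-Jf^\star$ by at most $C\eta$. Average over $\xi$ and use the concavity of $y\mapsto y^{1-1/\beta}$. This gives $e_t(f)\le C\{\eta^2+u_t(f)^{1-1/\beta}\}$ for all $f\in\cF_{i^\star}$. Using concavity again, together with \eqref{eq:regression},
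\begin{equation}\label{eq:goodcell}
\E\sum_t\sum_fQ_{t,i^\star}(f)\,e_t(f)\le Cn\{\eta^2+\tau^{2-2/\beta}\}.
\end{equation}

\paragraph{Step 3: The mixture competes with the correct cell.}
Let $m_t(x_t)=\E_t[Y_t\mid x_t]$. Since $\E\xi_t=0$, $\E\xi_t\xi_t^\top=I$, and $\nabla_pf^\star$ is Lipschitz in $p$, a Taylor expansion gives
\[
|m_t(x_t)-Jf^\star(x_t,\pi_t(x_t))|\le C\eta.
\]
Given $x_t$, the vector $Y_t$ is the sum of two terms. One is a function of $\xi_t$ bounded by $C/\eta$. The other is $(C/\eta)$-sub-Gaussian given $\xi_t$. By Hoeffding's lemma, $Y_t-m_t(x_t)$ is $(C/\eta)$-sub-Gaussian.

For small $\kappa$, Lemma~\ref{lem:weights} therefore applies to \eqref{eq:outer} with $\sigma^2=1/(4\kappa\eta^2)$. The experts are now the cells, and cell $i$ predicts $Jf(x_t,\pi_t(x_t))$ with $f\sim Q_{t,i}$. Passing between the targets $m_t$ and $Jf^\star$ costs a factor of $2$ and an additive $C\eta^2$ per period. Comparing with the expert $i^\star$ and using \eqref{eq:goodcell} proves \eqref{eq:epoch}.

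\paragraph{Step 4: Summing over epochs.}
With a uniform prior and $\eta<1$, the last term of \eqref{eq:epoch} is at most $H_{\cG}(\eta)/\eta^2\le n\eta^2$. So the regret of the epoch is at most $Cn\omega_n$, where $\omega_n=\eta_n^2+\tau_n^{2-2/\beta}$. This bound is trivial when $\eta=1$. Every epoch begun by time $T$ has $n\le T$, and monotonicity gives $n\omega_n\le2\sum_{n/2<t\le n}\omega_t$. Summing over the epochs proves the bound.

Assumption~\ref{as:density} was used only through Lemma~\ref{lem:key}. The last assertion of the theorem thus follows from the remark in Appendix~\ref{app:key}.\qed

\subsubsection{Proof of Theorem~\ref{thm:one}}

The rules of each cell have diameter at most $C\eta$, so \eqref{eq:epoch} still holds. The normalizing sum of the prior is at most an absolute constant. Hence
\[
\log\frac1{\nu^{\rm init}(i^\star)}\le C+2\log\big(2+|\hat\theta-\theta^\star|/\eta\big)\le C+C|\hat\theta-\theta^\star|/\eta.
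\]
For $n\ge2$, Lemma~\ref{lem:theta} and Jensen's inequality give $\E|\hat\theta-\theta^\star|^2\le CB_{n/2}/n$. Substituting $\eta=n^{-1/4}$ into \eqref{eq:epoch},
\[
B_n\le C\big\{\sqrt n+n\tau_n^{2-2/\beta}+n^{1/4}B_{n/2}^{1/2}\big\}\le C'\big\{\sqrt n+n\tau_n^{2-2/\beta}\big\}+\tfrac12B_{n/2}.
\]
Also $B_1\le C$. Sum over the dyadic $n\le T$, absorb the terms $\frac12B_{n/2}$ into the left side, and conclude as in Step 4.\qed

\subsection{Proof of Lemma~\ref{lem:price}, pricing accuracy}

Suppress $x$. Let $v^2=\sum_fQ(f)|p_f-p|^2$ and $e^2=\sum_fQ(f)|\nabla r_f(p)-\nabla r^\star(p)|^2$. Since $\sum_fQ(f)(p_f-p)=0$, condition \eqref{eq:unimodal} gives
\[
\frac{v^2}L\le\sum_fQ(f)\langle\nabla r_f(p),p_f-p\rangle=\sum_fQ(f)\langle\nabla r_f(p)-\nabla r^\star(p),p_f-p\rangle\le ev.
\]
So $v\le Le$. By \eqref{eq:quad},
\[
|p-p^\star|\lesssim|\nabla r^\star(p)|\le e+\sum_fQ(f)|\nabla r_f(p)|\lesssim e+v\lesssim e.
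\]
Finally, $\nabla r_f=f+(\nabla_pf)^\top p$, so $|\nabla r_f-\nabla r^\star|\le C|Jf-Jf^\star|$.\qed

\subsection{Proof of Lemma~\ref{lem:key}, from levels to slopes}\label{app:key}

Suppress $w$. Fix $z_0\in[0,1]^k$ and $0<h\le h_0:=1/(2L^2)$. We use the shift rule to convert observations at nearby values of $z$ into observations at $z_0$ and nearby prices.

\paragraph{Step 1: A well-sampled set near $z_0$.}
Since $\rho\le L$, the set $\{\rho\ge1/2\}$ has volume at least $1/(2L)$. Let $q$ be the quasi-concave function of Assumption~\ref{as:density}, and let $K=\{q\ge\min(\rho(z_0),1/2)\}$. This set is convex and contains both $z_0$ and $\{\rho\ge1/2\}$. Thus
\begin{equation}\label{eq:K}
\vol(K)\ge\frac1{2L},\qquad\rho\ge\frac{\rho(z_0)}{2L^2}\ \text{ on }K.
\end{equation}
Let $S=z_0+(h/\sqrt k)(K-z_0)$. Then $S\subset K$, every point of $S$ is within $h$ of $z_0$, and $\vol(S)\ge ch^k$.

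\paragraph{Step 2: Transport to $z_0$.}
Let $(A,g)$ be the rule that $f$ obeys. Subtracting the two instances of \eqref{eq:rule},
\[
|\nabla_z\delta+\nabla_p\delta\,A^\star|=|g(\cdot,f)-g^\star(\cdot,f^\star)+\nabla_pf\,(A^\star-A)|\le L|\delta|+C\eta.
\]
For $z\in S$, put $y(z)=\pi(z)+A^\star(z_0-z)$. The segment from $(z,\pi(z))$ to $(z_0,y(z))$ stays in the domain, because $Lh\le1/(2L)$. Parametrize it by $[0,1]$. The derivative of $\delta$ along it is $(\nabla_z\delta+\nabla_p\delta\,A^\star)(z_0-z)$, whose norm is at most $h(L|\delta|+C\eta)$. Gr\"onwall's inequality yields
\[
|\delta(z_0,y(z))|\le C\big\{|\delta(z,\pi(z))|+h\eta\big\}.
\]
By \eqref{eq:respond}, the map $y$ is $L$-bi-Lipschitz, and $y(z_0)=\pi(z_0)$. Let $P$ be the Taylor polynomial of $\delta(z_0,\cdot)$ at $\pi(z_0)$, of degree $\lceil\beta\rceil-1$. Then
\begin{equation}\label{eq:taylor}
|P(y(z))|\le C\big\{|\delta(z,\pi(z))|+h\eta+h^\beta\big\}\qquad(z\in S).
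\end{equation}
If $\beta=\infty$, take $P=\delta(z_0,\cdot)$ and omit the terms involving $h^\beta$, here and below.

\paragraph{Step 3: Recovering the slope.}
Let $Z$ be uniform on $S$, and let $U=(y(Z)-\pi(z_0))/(Lh)$. Then $U$ lies in the unit ball. Its density is at most $C$, because $y^{-1}$ is $L$-Lipschitz and $\vol(S)\ge ch^k$. Apply Lemma~\ref{lem:poly} to each coordinate of $P(\pi(z_0)+Lh\,\cdot)$, and use \eqref{eq:taylor}:
\[
h^2|\nabla_p\delta(z_0,\pi(z_0))|^2\le C\Big\{h^{-k}\int_S|\delta(z,\pi(z))|^2dz+h^2\eta^2+h^{2\beta}\Big\}.
\]
Multiply by $\rho(z_0)/h^2$. Inside the integral, bound $\rho(z_0)$ by $2L^2\rho(z)$, and then enlarge $S$ to $\{z:|z-z_0|\le h\}$. Integrating over $z_0$ gives
\[
\|\nabla_p\delta\|_\pi^2\le C\big\{h^{-2}\|\delta\|_\pi^2+\eta^2+h^{2\beta-2}\big\}.
\]
If $\beta=\infty$, take $h=h_0$. Otherwise take $h=h_0(\|\delta\|_\pi/2L)^{1/\beta}$, or let $h\to0$ if $\|\delta\|_\pi=0$. This choice is admissible because $\|\delta\|_\pi\le2L$. The same bound gives $\|\delta\|_\pi^2\le C\|\delta\|_\pi^{2-2/\beta}$, which completes the proof.\qed

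\begin{remark}
Suppose that $k=1$, $A=A^\star=0$, and $\delta$ is affine in $p$. Let $z$ have any law with variance at least $1/L$. The Gr\"onwall bound now holds for all $z,z_0\in[0,1]$ with $h=1$, since the segment keeps the price fixed. Hence, for every $z_0$,
\[
|\partial_p\delta(z_0,\cdot)|^2\operatorname{Var}\pi(z)=\operatorname{Var}\delta(z_0,\pi(z))\le C\{\|\delta\|_\pi^2+\eta^2\}.
\]
By \eqref{eq:respond}, $\operatorname{Var}\pi(z)\ge L^{-3}$. So the lemma holds in this case too.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:theta}, identification of the coefficient}

Apply \eqref{eq:K} at a point where $\rho\ge1/2$. This gives an interval $K$ of length at least $c$ on which $\rho\ge c$. Let $\delta=f-f^\star$ and $\varphi(z)=\delta(z,\pi(z))$, which is a Lipschitz function. By \eqref{eq:onecoef}, almost everywhere,
\[
\varphi'=(\theta_f-\theta^\star)\psi_f+\theta^\star(\psi_f-\psi_{f^\star})+\pi'\,\partial_p\delta.
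\]
The last two terms are bounded by $C|J\delta|$, since $|\pi'|\le2L$. Choose $z_1$ in the first third of $K$ and $z_2$ in the last third, such that $\varphi^2$ at each point is at most its mean over that third. Integrate from $z_1$ to $z_2$ and use $\psi_f\ge1/L$:
\[
|\theta_f-\theta^\star|\lesssim|\varphi(z_1)|+|\varphi(z_2)|+\int_K|J\delta(z,\pi(z))|\,dz\lesssim\|J\delta\|_\pi.\tag*{\qed}
\]

\subsection{Verification of the examples}\label{app:examples}

For $k=1$, \eqref{eq:unimodal} and \eqref{eq:quad} show that $\partial_pr_f(x,p)$ and $p_f(x)-p$ have the same sign and comparable size. Suppress $w$, and let $z'>z$ and $p=p_f(z)$.

In Example~\ref{ex:add}, $\partial_pr_f(z',p)=\theta(z'-z)$. In Example~\ref{ex:logit}, write $y=f(z,p)$ and $y'=f(z',p)$. The first-order condition at $z$ is $p\,\partial_pF=-1/(1-y)$, so
\[
\partial_pr_f(z',p)=y'(y'-y)/(1-y)\asymp z'-z.
\]
In both cases the difference quotients of $p_f$ lie in $[c,C]$. Convex combinations inherit this property, which gives \eqref{eq:respond}.

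In Example~\ref{ex:val}, take $z'$ so close to $z$ that $p'=p+\theta(z'-z)\in\cP$. Both $f$ and $\partial_pf$ take the same values at $(z,p)$ and $(z',p')$. Hence $\partial_pr_f(z',p')=\theta(z'-z)\,\partial_pf(z,p)$. It follows that the difference quotients of $p_f$ lie in $[\theta_f-C,\theta_f-c_1]$ for a constant $c_1>0$. This holds locally, and therefore globally. So \eqref{eq:respond} holds if $|\theta_f-\theta^\star|\le c_1/2$ for all $f\in\cF$.

For the burn-in, post uniformly random prices. With $\delta=f-f^\star$, we have
\[
\partial_z\delta+\theta_f\partial_p\delta=(\theta^\star-\theta_f)\,\partial_pf^\star.
\]
Integrate this against a smooth nonnegative bump supported in $K\times\cP$, with $K$ as in the previous proof. Integration by parts gives $|\theta_f-\theta^\star|^2\le C\,\E_t\delta(x_t,p_t)^2$. Now run \eqref{eq:inner} on a $\tau$-net of all of $\cF$ for $\lceil(1+H_{\cF}(\tau))/\tau^2\rceil$ periods. By Lemma~\ref{lem:weights}, the time average of the weighted mean of $\theta_f$ has mean squared error at most $C\tau^2$, conditionally on the past. For a small constant $\tau$, it is within $c_1/4$ of $\theta^\star$ with conditional probability at least $3/4$. By Azuma's inequality, the median of $C\log T$ such runs has this accuracy with probability at least $1-1/T$. We then keep only the functions whose coefficient is within $c_1/4$ of the median. The failure event adds at most $C$ to the regret.

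\section{Proof of the minimax rates: Theorem~\ref{thm:lower}}

\subsection{Upper bounds}

In (a), Assumptions~\ref{as:demand} and~\ref{as:shift} hold with $\beta=\infty$ and the rules $(0,1+\theta(w))$. Indeed, $p_f=\{4+a+(1+\theta)z\}/\{2(1+b)\}$ lies in $[1.8,2.7]$ and has slope in $[0.4,0.6]$. We have $H_{\cF}(\tau)\lesssim\tau^{-\gamma}$, so we may take $\tau_n\asymp n^{-1/(2+\gamma)}$. If $\gamma'>0$, apply Theorem~\ref{thm:main} with $\eta_n\asymp n^{-1/(4+\gamma')}$. If $\gamma'=0$, apply Theorem~\ref{thm:one}.

In (b), the rules are $(0,\Gamma(p))$. Lemma~\ref{lem:entropy} gives $H_{\cF}(\tau)\lesssim d\tau^{-k/\beta}$ and $H_{\cG}(\eta)\lesssim\eta^{-k/\beta}$. Apply Theorem~\ref{thm:main} with $\tau_n\asymp\min\{1,(d/n)^{\beta/(2\beta+k)}\}$ and $\eta_n\asymp n^{-\beta/(4\beta+k)}$.

In (c), Lemma~\ref{lem:entropy} for the variable $(w,p)$ gives $H_{\cF}(\tau)\lesssim\tau^{-(d+1)/\beta}$. Apply Theorem~\ref{thm:one} and Example~\ref{ex:add} with $\tau_n\asymp n^{-\beta/(2\beta+d+1)}$.

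\subsection{A testing bound}

Let the contexts be i.i.d.\ with law $\mu$, and let the noise be standard Gaussian. Unless stated otherwise, $z$ is uniform and independent of $w$. We perturb the first product's demand in a fixed base model:
\[
f_0(x,p)=4\cdot\mathbf 1+z-p,\qquad f_v=f_0+(v,0,\dots,0)^\top.
\]
Write $r_v$ and $p_v$ for the revenue and optimal price of $f_v$. In particular, $p_0=2\cdot\mathbf 1+z/2$.

\begin{lemma}\label{lem:fano}
Let $V$ be a set of $N\ge2$ functions with $f_v\in\cF$. Suppose that $\|p_v-p_{v'}\|_{L^2(\mu)}\ge\Delta$ for $v\ne v'$. Suppose also that, for all $v\in V$ and all $x,p$,
\[
v(x,p)^2\le a+b\,|p-p_v(x)|^2,\qquad\text{where }Ta\le\tfrac12\log N.
\]
Then every policy has regret at least $c\min\{T\Delta^2,\,b^{-1}\log N\}$ under some $f_v$.
\end{lemma}

\begin{proof}
Let $R=\max_v\E_v\sum_t|p_t-p_v(x_t)|^2$. By \eqref{eq:quad}, it suffices to bound $R$ from below, and we may assume $R\le T\Delta^2/400$. Given the past and the seller's random seed, the price in period $t$ is a function of the context. Let $\bar\pi$ be the average of these $T$ functions. By convexity, $\E_v\|\bar\pi-p_v\|_{L^2(\mu)}^2\le R/T$. By Markov's inequality, choosing the nearest $p_v$ to $\bar\pi$ identifies $v$ with probability at least $0.99$.

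Let $\mathbb P_v$ be the law of the seed and the data. The binary entropy of $0.01$ is less than $0.06$, so Fano's inequality gives
\[
\max_v\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\ge0.99\log N-0.06\ge\tfrac12\log N.
\]
On the other hand, $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)=\frac12\E_v\sum_tv(x_t,p_t)^2\le(Ta+bR)/2$. Hence $bR\ge\frac12\log N$, which is impossible if $b=0$ and gives the claim otherwise.
\end{proof}

We use two kinds of alternatives. Those with $b=0$ give the regression terms. The exploration terms come from multiples of $\zeta(x,p)=4+z_1-2p_1$, which vanishes at the optimal price of $f_0$. Below, $\lambda>0$ is a sufficiently small constant, and $c,C$ do not depend on it.

\subsection{Lower bound in part (a)}

Take a regular class with exponent $\gamma$, and a $\tau$-separated subset of size $\exp(c\tau^{-\gamma})$. Cover the class by sets of sup-norm diameter $M\tau$. If the constant $M$ is large, one of these sets contains $\exp(c\tau^{-\gamma}/2)$ of the separated functions. Subtract one of them from each, and multiply by $\lambda$. We obtain a family $\Phi$ with
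\[
\log|\Phi|\ge c\tau^{-\gamma},\qquad\|\phi\|_\infty\le C\lambda\tau,\qquad\|\phi-\phi'\|_{L^2(\mu_w)}\ge\lambda\tau.
\]
By convexity and symmetry, $\phi$, $2\phi$ and $4\phi$ belong to the class if $\lambda\le1/8$. For the class of constants, $\Phi=\{\pm\lambda\tau\}$ has the same properties with exponent $0$.

\paragraph{Regression term.}
Take $\Phi\subset\cH$, $\tau=T^{-1/(2+\gamma)}$ and $v=\phi(w)$. Then $p_v=p_0+\phi/2$. Lemma~\ref{lem:fano} applies with $a=C\lambda^2\tau^2$, $b=0$ and $\Delta=\lambda\tau/2$. The regret is at least of order $T\tau^2=T^{\gamma/(2+\gamma)}$.

\paragraph{Exploration term.}
Take $\Phi\subset\Theta$, $\tau=T^{-1/(4+\gamma')}$ and $v=\phi(w)\zeta$. Then $f_v\in\cF$, with coefficients $(4\phi,2\phi,\phi)$ in the roles of the intercept, slope and shifter perturbations. Its optimal price is
\[
p_v=p_0\,\frac{1+\phi}{1+2\phi}.
\]
So $\Delta\ge c\lambda\tau$ and $|\zeta|=2|p-p_0|\le2|p-p_v|+C\lambda\tau$. Lemma~\ref{lem:fano} applies with $a=C\lambda^4\tau^4$ and $b=C\lambda^2\tau^2$. The regret is at least of order $\min\{T\tau^2,\tau^{-2-\gamma'}\}=T^{(2+\gamma')/(4+\gamma')}$.

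If $z\equiv0$, the alternatives $v=\phi(w)(4-2p)$ leave $\theta$ unchanged. We may then take $\Phi\subset\cH$, which gives $T^{(2+\gamma)/(4+\gamma)}$.

\subsection{Lower bounds in parts (b) and (c)}

In (b), let $w$ be uniform on the standard basis. Since $\sum_jw_j=1$, all the demand functions below are linear in $(w,z)$. Divide $\cP_0=[2.1,2.4]^k$ into $m^k$ cubes of side $h=0.3/m$, with lower corners $c_j$. Fix a nonzero smooth function $\chi$ supported inside the unit cube, and consider the functions
\[
\phi(p)=\lambda h^\beta\sum_j\sigma_j\,\chi\big((p-c_j)/h\big),\qquad\sigma_j\in\{\pm1\}.
\]
They satisfy $\|\phi\|_{C^\beta}\le C\lambda$, $|\phi|\le C\lambda h^\beta$ and $|\nabla\phi|\le C\lambda h^{\beta-1}$. Given $n$ signs, there are at least $\max\{2,2^{n/8}\}$ sign vectors that differ pairwise in at least $n/8$ places. This is the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov09} for $n\ge8$, and is trivial otherwise. We restrict the signs to such a set.

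In both constructions below, $r_v-r_0$ is affine in $z$ and has $C^2$ norm at most $C\lambda$ in $(z,p)$. So $r_v$ is strongly concave, $|p_v-p_0|\le C\lambda$, and $|\nabla_zp_v-I/2|\le C\lambda$. In particular, $f_v\in\cF$. For $p\in\cP_0$, the equation $\nabla_pr_v(w,z,p)=0$ has a solution $z$ within $C\lambda$ of $2p-4\cdot\mathbf 1\in[0.2,0.8]^k$. Thus the Lipschitz map $p_v(w,\cdot)$ covers $\cP_0$, and given $w$ the price $p_v(x)$ has density at least $c$ on $\cP_0$. Finally, \eqref{eq:quad} gives
\begin{equation}\label{eq:sep}
|p_v(x)-p_{v'}(x)|\ge c\,\big|\nabla_p(r_{v'}-r_v)(x,p_v(x))\big|.
\end{equation}

\paragraph{Regression term.}
Use separate signs for each value of $w$, so that $n=dm^k$. Put $v=\phi_w(p)/p_1$, which gives $r_v=r_0+\phi_w$. By \eqref{eq:sep} and the density bound, $\Delta\ge c\lambda h^{\beta-1}$. Take $a=C\lambda^2h^{2\beta}$, $b=0$ and $m=\lceil(T/d)^{1/(2\beta+k)}\rceil$. Then $Ta\le C\lambda^2dm^k\le\frac12\log N$. For $T\ge d$, Lemma~\ref{lem:fano} gives regret at least of order
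\[
Th^{2\beta-2}\asymp d^{\frac{2\beta-2}{2\beta+k}}\,T^{\frac{k+2}{2\beta+k}}.
\]

\paragraph{Exploration term.}
Use the same signs for all $w$, so that $n=m^k$. Put $v=\zeta\phi(p)/p_1$, which gives $r_v=r_0+\zeta\phi$. At $p=p_v(x)$, the first-order condition in $p_1$ reads $\zeta(1+\partial_1\phi)=2\phi$. Hence $|\zeta|\le C\lambda h^\beta$ there. The first coordinate of the gradient in \eqref{eq:sep} is therefore
\[
-2(\phi'-\phi)+\zeta\,\partial_1(\phi'-\phi)=-2(\phi'-\phi)+O(\lambda^2h^{2\beta-1}),
\]
where $\phi'$ corresponds to $v'$. So $\Delta\ge c\lambda h^\beta$. At a general price, $|\zeta|\le2|p-p_v|+C\lambda h^\beta$. We may thus take $a=C\lambda^4h^{4\beta}$ and $b=C\lambda^2h^{2\beta}$. With $m=\lceil T^{1/(4\beta+k)}\rceil$, we have $Ta\le C\lambda^4m^k\le\frac12\log N$. Lemma~\ref{lem:fano} gives regret at least of order
\[
\min\{Th^{2\beta},\,m^kh^{-2\beta}\}\asymp T^{\frac{2\beta+k}{4\beta+k}}.
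\]

\paragraph{Part (c).}
Let $w$ be uniform on $[0,1]^d$. The two alternatives $v=\pm\lambda T^{-1/4}\zeta$ lie in the model, and give $\sqrt T$ as in part (a). For the other term, use bumps $\phi(w,p)$ of height $\lambda h^\beta$ on the $n=m^{d+1}$ cubes of side $h$ in $[0,0.3]^d\times\cP_0$, and put $v=\phi/p_1$. As above, $\Delta\ge c\lambda h^{\beta-1}$, $a=C\lambda^2h^{2\beta}$ and $b=0$. The choice $m=\lceil T^{1/(2\beta+d+1)}\rceil$ gives $Ta\le\frac12\log N$, and regret at least of order $Th^{2\beta-2}\asymp T^{(d+3)/(2\beta+d+1)}$.\qed

\section{Technical lemmas}\label{app:tech}

The following are variants of standard facts. We include proofs of the forms that we use.

\begin{lemma}[Exponential weights]\label{lem:weights}
In each round $t=1,\dots,n$, a pair $(X_t,Y_t)$ is observed. Let $\E_t$ condition on the information at the start of the round, and let $m_t(X_t)=\E_t[Y_t\mid X_t]$. Suppose that $Y_t-m_t(X_t)$ is $\sigma$-sub-Gaussian given that information and $X_t$. At the start of the round, each of finitely many experts $i$ announces a finitely supported law on functions $m$ with $|m-m_t|\le\sigma$. Write $[\,\cdot\,]_{t,i}$ for the average over this law, and put
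\[
\cE_{t,i}=\E_t\big[|m(X_t)-m_t(X_t)|^2\big]_{t,i},\qquad\nu_{t+1}(i)\propto\nu_t(i)\exp\Big\{-\frac{[|Y_t-m(X_t)|^2]_{t,i}}{4\sigma^2}\Big\}.
\]
Then, for every fixed expert $j$,
\[
\E\sum_t\sum_i\nu_t(i)\,\cE_{t,i}\le4\,\E\sum_t\cE_{t,j}+16\sigma^2\,\E\log\frac1{\nu_1(j)}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/(4\sigma^2)$ and $l_t(m)=|Y_t-m(X_t)|^2-|Y_t-m_t(X_t)|^2$. With $\Delta=|m(X_t)-m_t(X_t)|\le\sigma$, sub-Gaussianity gives
\[
\E_t[e^{-\lambda l_t(m)}\mid X_t]\le e^{-\lambda\Delta^2+2\lambda^2\sigma^2\Delta^2}=e^{-\lambda\Delta^2/2}\le1-\lambda\Delta^2/4.
\]
Put $Z_t=\sum_i\nu_t(i)e^{-\lambda[l_t]_{t,i}}$. By Jensen's inequality,
\[
\E_t\log Z_t\le\E_tZ_t-1\le-\frac\lambda4\sum_i\nu_t(i)\,\cE_{t,i}.
\]
The product of the $Z_t$ telescopes, and is at least $\nu_1(j)\exp(-\lambda\sum_t[l_t]_{t,j})$. Take logarithms and expectations, and use $\E_t[l_t]_{t,j}=\cE_{t,j}$.
\end{proof}

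\begin{lemma}[Polynomials]\label{lem:poly}
Let $U$ take values in the unit ball of $\R^k$, with density at most $M$. Every polynomial $P$ of degree at most $m$ satisfies $|\nabla P(0)|^2\le C(k,m,M)\,\E P(U)^2$.
\end{lemma}

\begin{proof}
Normalize the coefficient vector of $P$ to have norm one. The volume of $\{|P|\le t\}$ within the ball tends to zero as $t\to0$, uniformly in $P$. Otherwise, by compactness, some nonzero polynomial would vanish on a set of positive volume. Choose $t$ so that this volume is at most $1/(2M)$. Then $\E P(U)^2\ge t^2/2$, while $|\nabla P(0)|\le1$.
\end{proof}

\begin{lemma}[Entropy, after \citealp{kt59}]\label{lem:entropy}
Let $V$ be a $D$-dimensional space of bounded functions of $x$, and let $\beta<\infty$. Consider the functions $f(x,p)$, with $p$ in a fixed box in $\R^k$, such that $f(\cdot,p)\in V$ for all $p$ and $\|f(x,\cdot)\|_{C^\beta}\le C$ for all $x$. Their entropy at scale $\tau\le1$ is at most $C'D\tau^{-k/\beta}$.
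\end{lemma}

\begin{proof}
Let $P_jf$ be the piecewise Taylor polynomial of $f$ in $p$ on the partition of the box into $2^{jk}$ congruent boxes, and let $P_{-1}f=0$. Its coefficients lie in $V$, and $\|f-P_jf\|_\infty\le C2^{-j\beta}$. The increments $P_jf-P_{j-1}f$ thus lie in a ball of radius $C2^{-j\beta}$, in a normed space of dimension at most $CD2^{jk}$. For $j\le n$, cover this ball by sets of diameter $2^{-n\beta}2^{j-n}$. By the volume bound, this takes entropy at most $CD2^{jk}(1+n-j)$. Summing over $j\le n$ gives entropy $CD2^{nk}$ at scale $C2^{-n\beta}$.
\end{proof}

\end{document}
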